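# Lower Bounds for Query Answering in a Gaussian Bayesian Logic Program

Claude

*Autonomous unpublished manuscript*

A Bayesian logic program answers a query by running an inference algorithm on its support network, which can be exponentially larger than the program. We ask how much better one can do on the running example of Kersting and De Raedt, in which a child's height is the mean of the parents' heights plus Gaussian noise.

Suppose that a Boolean circuit describes the pedigree and the set of measured individuals, that there are polynomially many generations, and that nobody has more than $c$ children. We show that estimating one posterior variance to inverse-polynomial accuracy is, as a promise problem, in P for $c=1$, BQP-complete for $c=2$, and PSPACE-complete for every $c\ge3$. If each parent has a rational weight $a\in(0,\frac12]$ in place of $\frac12$, the three cases are $2ca^2<1$, $2ca^2=1$ and $2ca^2>1$.

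For the original weight and explicitly listed data, the problem is complete for quantum logarithmic space. We also prove an unconditional bound. For every $\gamma>0$ there are pedigrees with $N$ individuals, at most two children each and polylogarithmically many generations, on which a randomized constant-factor estimate of the variance requires looking up the measurement status of $N^{1-\gamma}$ individuals.

## 1. Introduction

Bayesian logic programs [KD01] describe large Bayesian networks by a few definite clauses. Each derivable ground atom is a random variable, and all instances of a clause share one conditional density. Kersting and De Raedt prove that a query depends only on its *support network*, which consists of the query atoms, the evidence atoms and their ancestors [KD01, Theorem 5.3]. Their procedure builds this network and then performs inference on it. They observe that the network need not be minimal.

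One may hope to avoid most of this work, and their running example looks like an ideal case. It models the inheritance of height with one recursive clause. The densities are Gaussian, the coefficients are positive, and all individuals obey the same law. Without evidence, variances can be estimated by following a few random lines of descent, however large the pedigree is.

This paper shows that evidence changes the picture, and locates the point at which it does. The quantity studied is the variance of the answer to a query with one query atom.

- **A threshold (Theorem 5.3).** Let a circuit describe the pedigree and the measured individuals, with polynomially many generations. Estimating the variance to inverse-polynomial accuracy is in P if nobody has more than one child. It is BQP-complete if two children are allowed, and PSPACE-complete if three are. We classify every fixed bound on the number of children and every rational parental weight in $(0,\frac12]$.
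- **Explicit data (Theorem 5.4).** If the pedigree and evidence are listed, estimation within a constant factor is complete for quantum logarithmic space.
- **An unconditional bound (Theorem 5.5).** For every $\gamma>0$, a randomized procedure may have to inspect $N^{1-\gamma}$ individuals when the support network has $\Theta(N)$ nodes. This holds for constant-factor estimates, with at most two children per individual and polylogarithmically many generations.

Inverting general sparse matrices is known to be hard for these classes [HHL09, FL18]. Those reductions write a computation into the matrix entries. Here the program fixes all numbers, and a reduction may only choose who mates with whom and who is measured. Our hard instances use matings between close relatives and large sets of measured individuals.

Section 2 fixes the model, and Section 3 gives the algorithms. Section 4 builds pedigrees that simulate linear systems, and Section 5 derives the lower bounds. Sections 6 and 7 cover related work and conclusions. The appendix states the results we take from the literature.

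## 2. Preliminaries

All complexity classes are classes of promise problems. BQP and BQL denote bounded-error quantum polynomial time and quantum logarithmic space. Norms are Euclidean for vectors and spectral for matrices.

### 2.1. The height program

**Definition 2.1** *(pedigree).* A *pedigree* is a finite set of female and male individuals. Each is a *founder* or has one mother and one father, and nobody is their own ancestor. It has at most $g$ *generations* if every chain of descent has at most $g$ members. It is a *$c$-pedigree* if nobody has more than $c$ children.

Fix a rational $a\in(0,\frac12]$. The height program consists of a description of a pedigree and the clauses

```
height(X) | founder(X).
height(X) | mother(Y,X), father(Z,X), height(Y), height(Z).
```

The atoms describing the pedigree are true with probability one. A founder's height is normal with mean 175 and variance 60. Given parental heights $m$ and $f$, a child's height is normal with mean $175+a(m-175)+a(f-175)$ and variance 60. The model of [KD01] is the case $a=\frac12$.

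A query gives the heights of a set $E$ of *measured* individuals and asks for the height of some $Q\notin E$. The answer is a normal density, whose variance we write as $60\sigma^2$. It depends on $E$ but not on the measured values.

**Example 2.2.** Let $a=\frac12$, and express covariances in units of 60. The founders `ada` and `bo` have sons `cy` and `dan`. Then `dan` has a daughter with a third founder, and this daughter has a child `gil` with `bo`. The heights of `ada` and `gil` have covariance $\frac18$. Their covariances with `cy` are $\frac12$ and $\frac38$, and `cy` has variance $\frac32$. Once `cy` is measured, the covariance of `ada` and `gil` becomes
$$\tfrac18-\tfrac12\cdot\tfrac38\big/\tfrac32=0 .$$
So evidence produces negative contributions, which can cancel positive ones. □

### 2.2. Variance and energy

Put $x_v=(\mathit{height}(v)-175)/\sqrt{60}$. Let $P_{vu}=a$ if $u$ is a parent of $v$, and $P_{vu}=0$ otherwise. For any real vector $x$ indexed by the individuals, define its *residuals* and its *energy* by
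$$r=(I-P)x,\qquad \mathcal E(x)=\|r\|^2 .$$
Call $x$ *admissible* if it vanishes on $E$. Let $K$ be the principal submatrix of $(I-P)^{\mathsf T}(I-P)$ on the unmeasured individuals. Throughout,
$$\theta=2ca^2 .$$
A *random lineage* moves from an individual to each of its parents with probability $a$, and otherwise stops.

**Lemma 2.3.**

1. *$\sigma^2=(K^{-1})_{QQ}=\max x_Q^2/\mathcal E(x)$, where the maximum is over admissible $x\ne0$.*
2. *In a $c$-pedigree, $\|P\|\le\sqrt\theta$.*
3. *$x_v=\sum_uG_{vu}r_u$, where $G_{vu}$ is the probability that a random lineage from $v$ visits $u$.*

*Proof.* The joint density is proportional to $e^{-\mathcal E(x)/2}$, so the conditional covariance matrix is $K^{-1}$. The second equality in (1) is the Cauchy–Schwarz inequality for the inner product defined by $K$.

The row sums of $P$ are at most $2a$ and its column sums are at most $ca$. The product of these bounds is an upper bound on $\|P\|^2$, which gives (2).

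Finally, $(I-P)^{-1}=\sum_tP^t$, and a lineage visits nobody twice. This gives (3). □

### 2.3. Pedigrees defined by clauses

Clauses can define a pedigree without listing it. We use circuits to measure the size of such a definition.

**Definition 2.4** *(the variance problem).* An instance of $\mathrm{VAR}(a,c)$ consists of a Boolean circuit, an individual $Q$, a rational $\tau$, and integers $g$ and $1/\varepsilon$ in unary. Given an $n$-bit string, the circuit says whether it names an individual. If so, it returns that individual's sex, parents and children, and whether it belongs to $E$.

It is promised that this describes a $c$-pedigree with at most $g$ generations and that $Q\notin E$. The task is to distinguish $\sigma^2\le\tau$ from $\sigma^2\ge\tau+\varepsilon$.

Every instance translates into a Bayesian logic program of polynomial size that is well-defined in the sense of [KD01]. Individuals become terms `p(B1,...,Bn)`, and truth tables of gates become facts. Each of `mother`, `father` and `founder` is defined by one clause whose body lists the gates, with the deterministic densities of [KD01, Section 7.2]. The only extension of their setting is that the evidence is also described by the circuit. Section 5.3 returns to listed evidence.

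## 3. Query-Answering Procedures

**Theorem 3.1** *(upper bounds).* *Fix $a$ and $c$.*

1. *If $\theta<1$, then $\sigma^2$ can be computed within $\pm\varepsilon$ in deterministic polynomial time, with $\mathrm{poly}(1/\varepsilon)$ evaluations of the circuit.*
2. *If $\theta=1$, a bounded-error quantum algorithm does so with $\mathrm{poly}(n,g,1/\varepsilon)$ evaluations and further gates.*
3. *For every $\theta$, $\mathrm{VAR}(a,c)$ is in PSPACE.*

*Proof.* Row $v$ of $K$ is supported on $v$ and its parents, children and mates. It has at most $2c+3$ nonzero entries, which are found with $O(1)$ evaluations.

Let $\theta\le1$. Then $\|I-P\|\le2$ and $\|(I-P)^{-1}\|\le\sum_{t<g}\theta^{t/2}$. So the eigenvalues of $K$ lie in $[\lambda,4]$, where $\lambda=(1-\sqrt\theta)^2$ if $\theta<1$ and $\lambda=g^{-2}$ if $\theta=1$. With $B=I-K/4$,
$$\sigma^2=\tfrac14\sum_{t\ge0}(B^t)_{QQ}.$$
The terms with $t\ge t_0$ contribute at most $(1-\lambda/4)^{t_0}/\lambda$. This is at most $\varepsilon/2$ for some $t_0=O(\lambda^{-1}\log\frac2{\lambda\varepsilon})$.

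If $\theta<1$, then $t_0=O(\log\frac2\varepsilon)$. We compute each of the first $t_0$ terms by summing over at most $(2c+3)^{t_0}$ walks. If $\theta=1$, then $t_0$ is polynomial. We estimate each of these terms within $\varepsilon/t_0$ by Theorem A.1, taking medians to reduce the error probability.

For (3), Cramer's rule expresses $\sigma^2$ as a ratio of two determinants of exponential size whose entries are computable in polynomial time. Theorem A.2 evaluates them in polynomial space. □

The next observation explains why hard instances have much evidence.

**Proposition 3.2.** *If the pedigree is given by a circuit but $E$ is given as a list, then $\mathrm{VAR}(a,c)$ can be solved in randomized polynomial time.*

*Proof.* We have $\mathrm{Cov}(x_u,x_v)=\sum_wG_{uw}G_{vw}$. This is the expected number of individuals common to independent lineages from $u$ and $v$, and that number lies in $[0,g]$. Sampling therefore estimates the covariance matrix $\Sigma$ of $\{Q\}\cup E$ to any inverse-polynomial accuracy. This suffices, because the eigenvalues of $\Sigma$ are at least $(1+\sqrt\theta)^{-2}$ and $\sigma^2=1/(\Sigma^{-1})_{QQ}\le g$. □

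## 4. Simulating Linear Systems With Pedigrees

In this section $\theta\ge1$, and hence $c\ge2$. Fix an integer $s\ge1$ and put
$$S=1+\theta+\dots+\theta^s .$$
The idea is to represent an unknown by a population whose heights can shift together at small cost in energy. A measured common descendant of several populations then imposes a linear equation on their shifts.

### 4.1. Herds

A *herd* has layers $0,\dots,s$. Layer $t$ consists of $n_t$ couples, where $n_0=2$ and $n_{t+1}=\lfloor cn_t/2\rfloor$. Its members are numbered from 0, and couple $k$ consists of the female $2k$ and the male $2k+1$. The members of layer 0 are founders. Member $i$ of layer $t+1$ is a child of couple $\lfloor i/c\rfloor$ of layer $t$.

A herd is a $c$-pedigree, and its last layer has $M=2n_s$ members. Moreover,
$$(c/2)^t\le n_t\le2(c/2)^t. \tag{4.1}$$
Indeed, $n_t=2$ if $c=2$, and $n_{t+1}-1\ge\frac c2(n_t-1)$ if $c\ge3$.

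**Lemma 4.1** *(herds).*

1. *Some vector on the herd equals $M^{-1/2}$ throughout the last layer and has energy at most $2/S$.*
2. *For every vector $x$ on the herd, the sum of $x_u^2$ over the last layer is at most $S\,\mathcal E(x)$.*

*Proof.* For (1), give each member of layer $t$ the residual $M^{-1/2}(ca)^{s-t}/S$. The value on the last layer is then
$$M^{-1/2}\sum_t(2a)^{s-t}(ca)^{s-t}/S=M^{-1/2}.$$
By (4.1), the energy is
$$\sum_t\frac{n_t}{n_s}\,\frac{(ca)^{2(s-t)}}{S^2}\le\frac2{S^2}\sum_t\theta^{s-t}=\frac2S .$$

For (2), let $x^{(t)}$ and $r^{(t)}$ be the restrictions to layer $t$. Lemma 2.3(2) gives $\|x^{(s)}\|\le\sum_t\theta^{(s-t)/2}\|r^{(t)}\|$. Now apply Cauchy–Schwarz. □

The threshold comes from the growth of $S$. It is linear in $s$ when $\theta=1$ and exponential when $\theta>1$.

### 4.2. Equations

**Definition 4.2** *(bounded system).* An integer matrix $A$ is *$d$-bounded* if the absolute values in each row and in each column sum to at most $d$. Given a distinguished column $q$, put
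$$\Phi(\xi)=\|A\xi\|^2+\frac{\|\xi\|^2}S,\qquad \rho=\max_{\xi\ne0}\frac{\xi_q^2}{\Phi(\xi)} .$$

The unit vector of column $q$ shows that $\rho\ge1/(d^2+1)$. In the rest of this section, implied constants depend only on $a$, $c$ and $d$. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

**Theorem 4.3** *(simulation).* *For every $d$-bounded $A$ with a distinguished column there is a $c$-pedigree with $s+O(1)$ generations, a measured set $E$, and childless unmeasured females $o_1,\dots,o_M$ such that:*

1. *some admissible $x$ has $x_{o_j}=M^{-1/2}$ for all $j$, and $\mathcal E(x)=O(1/\rho)$;*
2. *every admissible $x$ satisfies $\sum_jx_{o_j}^2=O(\rho\,\mathcal E(x))$.*

*Each row of $A$ has its own $M$ members of $E$. If these are removed from $E$ for some rows, then (1) and (2) hold with $\rho$ computed from the remaining rows.*

*Proof.* For each column $i$ introduce two *literals* $i^+$ and $i^-$. We form two kinds of *lists* of literals. Each column $i$ gives the list $(i^+,i^-)$. Each row $e$ gives a list $\Lambda_e$, which contains $A_{ei}$ copies of $i^+$ when $A_{ei}>0$ and $|A_{ei}|$ copies of $i^-$ when $A_{ei}<0$. Each literal occurs at most $d+1$ times in all.

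Let $h$ be least with $2^h\ge d+2$. The pedigree has three parts.

- *Herds.* Each literal $\ell$ has a herd, with last layer $u_{\ell,1},\dots,u_{\ell,M}$.
- *Fans.* Each $u_{\ell,j}$ is the top of a complete binary tree of descendants of depth $h$. Every inner node has its two children with a new founder of the opposite sex. The $2^h$ leaves are the *outlets* of $(\ell,j)$.
- *Tests.* For each list $\Lambda$ and each $j$ there is a *test individual* with a complete binary tree of ancestors of depth $h$. Its leaves are one outlet of $(\ell,j)$ for each entry $\ell$ of $\Lambda$, filled up with new founders.

No outlet is used twice, so sexes in the test trees can be assigned by position. Nobody outside the herds has more than two children. Let $E$ consist of the test individuals, and let $o_j$ be an unused outlet of $(q^+,j)$, chosen to be female.

If the test individuals of some rows are removed from $E$, then in what follows $A$, $\Phi$ and $\rho$ refer to the remaining rows.

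(1) Choose $\xi$ with $\xi_q=a^{-h}$ and $\Phi(\xi)=a^{-2h}/\rho$. On the herd of $i^\pm$, take $\pm\xi_i$ times the vector of Lemma 4.1(1). Give measured individuals the value zero, and give all remaining individuals the residual zero.

The outlets of $(i^\pm,j)$ then have the value $\pm a^h\xi_iM^{-1/2}$, so $x_{o_j}=M^{-1/2}$. The tests of the lists $(i^+,i^-)$ have residual zero. Each measured test of a row $e$ has residual $-a^{2h}(A\xi)_eM^{-1/2}$. Hence
$$\mathcal E(x)\le4\|\xi\|^2/S+\|A\xi\|^2\le4\Phi(\xi)=O(1/\rho).$$

(2) Let $x$ be admissible, write $\mathcal E=\mathcal E(x)$, and let $y_{\ell,j}$ be the value of $x$ at $u_{\ell,j}$. Expand the value of a measured test individual through its ancestors, stopping at the herds. This gives
$$0=a^{2h}\sum_{\ell\in\Lambda}y_{\ell,j}+\sum_vw_vr_v,\qquad 0\le w_v\le1 .$$
Here $v$ ranges over $O(1)$ individuals in the test tree and in the fans attached to it, including their founders. Each $v$ occurs in at most $d+1$ such identities. By Cauchy–Schwarz,
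$$\sum_j\sum_\Lambda\Big(\sum_{\ell\in\Lambda}y_{\ell,j}\Big)^2=O(\mathcal E), \tag{4.2}$$
where $\Lambda$ ranges over the lists whose tests are measured.

Define $\xi^j$ by $\xi^j_i=y_{i^+,j}$. Then
$$(A\xi^j)_e=\sum_{\ell\in\Lambda_e}y_{\ell,j}-\sum_{i:\,A_{ei}<0}|A_{ei}|\,(y_{i^+,j}+y_{i^-,j}).$$
A $d$-bounded matrix has norm at most $d$, so (4.2) yields $\sum_j\|A\xi^j\|^2=O(\mathcal E)$. Lemma 4.1(2), summed over the herds, yields $\sum_j\|\xi^j\|^2\le S\mathcal E$. Therefore
$$\sum_j(\xi^j_q)^2\le\rho\sum_j\Phi(\xi^j)=O(\rho\,\mathcal E).$$

Finally, $x_{o_j}-a^h\xi^j_q$ is a combination, with coefficients in $[0,1]$, of $O(1)$ residuals in the fan of $(q^+,j)$. So $\sum_jx_{o_j}^2=O((\rho+1)\mathcal E)$. This proves (2), since $\rho\ge1/(d^2+1)$. □

### 4.3. The query

It remains to make $\rho$ visible in the variance of a single individual.

**Proposition 4.4** *(reading off $\rho$).*

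1. *If $a=\frac12$ and $c=2$, the query $Q=o_1$ has $\sigma^2\asymp\rho$.*
2. *For all $a$ and $c$ with $\theta\ge1$, the pedigree and its measured set can be extended to a $c$-pedigree with $O(s)$ generations and a query $Q$ such that*
$$\frac1{\sigma^2}-1\asymp\frac{\theta^s}{S\rho}.$$

*Proof.* If $c=2$, then $M=4$. So (1) follows from Theorem 4.3 and Lemma 2.3(1).

For (2), add one more herd, and make its two females of layer 0 the daughters of two new founders. One of these founders is $Q$. Let $b$ be least with $a^{2b}S\le1$. Then $1\le b=O(s)$ and $a^{2b}\asymp1/S$.

Member $j$ of the last layer of the new herd starts a chain of $b$ descendants, each with a new founder as its other parent. The chain ends in a male $f_j$. Give $f_j$ and $o_j$ one child, and measure it.

Since $Q$ is a founder, Lemma 2.3(1) shows that
$$J:=\frac1{\sigma^2}-1=\min\Big\{\sum_{v\ne Q}r_v^2\;:\;x\text{ admissible},\ x_Q=1\Big\}.$$
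On the new individuals other than the measured children, let $x^*$ be the vector with residual 1 at $Q$ and residual zero elsewhere. At every $f_j$ it has the value $a^{b+2}(2a)^{s-1}$. Write this value as $\beta M^{-1/2}$. By (4.1),
$$\beta^2\asymp a^{2b}\theta^s\asymp\theta^s/S .$$
It remains to prove $J\asymp\beta^2/\rho$.

For the upper bound, combine $x^*$ with $-\beta$ times the vector of Theorem 4.3(1). The values at $f_j$ and $o_j$ cancel, so their measured child has residual zero. Thus $J=O(\beta^2/\rho)$.

For the lower bound, let $x$ attain the minimum. Let $f,o\in\mathbb R^M$ be its values at the $f_j$ and the $o_j$. The residuals of the new measured children give $\|f+o\|\le\sqrt J/a$. Theorem 4.3(2) gives $\|o\|=O(\sqrt{\rho J})$.

Now consider $x-x^*$. It vanishes at $Q$ and has the same residuals as $x$ elsewhere. Its restriction to layer 0 of the new herd has norm $O(\sqrt J)$. So it has energy $O(J)$ on that herd, viewed as a pedigree of its own. By Lemma 4.1(2), its norm on the last layer is $O(\sqrt{SJ})$. The chains multiply this part by $a^b\le S^{-1/2}$, and they add their own residuals with geometrically decreasing coefficients. Hence $\|f-\beta M^{-1/2}\mathbf 1\|=O(\sqrt J)$, and
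$$\beta\le\|f-\beta M^{-1/2}\mathbf 1\|+\|f+o\|+\|o\|=O(\sqrt{\rho J}).\qquad\square$$

**Remark 4.5** *(uniformity).* Name each individual by the part to which it belongs, its literal or list, an index of size at most $M$, and its layer or position. Assign outlets to the occurrences of a literal in lexicographic order. Parents, children and membership in $E$ are then computed from $O(1)$ rows and columns of $A$, using arithmetic on numbers of $O(\log M+\log s)$ bits.

So if $s$ is polynomial and the rows and columns of $A$ are computable in polynomial time, a circuit for the pedigree can be built in polynomial time. For $c=2$, the pedigree of Theorem 4.3 has $O(s)$ individuals per row and column. It can be listed in logarithmic space from a listing of $A$ and from $s$ in unary.

## 5. Lower Bounds

### 5.1. Two linear systems

Let $H$ be the normalized $2\times2$ Hadamard matrix. Call a matrix indexed by $\{0,1\}^n$ *elementary* if it is one of the following:

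- $H\otimes H$ acting on two of the bits;
- a NOT or Toffoli gate;
- a diagonal matrix with entries in $\{-1,0,1\}$.

If $U$ is elementary, then $\|U\|\le1$ and $2U$ is 4-bounded. Let $e_0$ be the unit vector of the all-zero string.

**Lemma 5.1** *(products).* *Fix rationals $\delta\in(0,1]$ and $\Gamma\ge1$. Let $U_1,\dots,U_T$ be elementary, and put $\alpha=e_0^{\mathsf T}U_T\cdots U_1e_0$. There is a 6-bounded system with $2^n\mathrm{poly}(T)$ rows and columns, a rational $R\ge1$ and an integer $S\ge2$, both at most $\mathrm{poly}(T)$, such that*
$$|\alpha|\ge\delta\ \Rightarrow\ \rho\le R,\qquad\qquad |\alpha|\le\delta/2\ \Rightarrow\ \rho\ge\Gamma R .$$

*Proof.* Let $p$ be the least positive integer with $4^p\ge5\Gamma(L+1)$, where $L=p(T+1)$. Then $p=O(\log(T+1))$. Let $W_1,\dots,W_L$ be the sequence $U_1,\dots,U_T,e_0e_0^{\mathsf T}$ repeated $p$ times, so that $W_L\cdots W_1e_0=\alpha^pe_0$. Put
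$$R=(L+1)\delta^{-2p},\qquad S=\lceil(L+1)(2/\delta)^{2p}\rceil .$$

The unknowns are a scalar $\xi_q$ and vectors $\psi_1,\dots,\psi_L$. Write $\psi_0=\xi_qe_0$. The rows of $A$ are the coordinates of
$$2(\psi_t-W_t\psi_{t-1})\quad(1\le t\le L)\qquad\text{and}\qquad2\psi_L .$$
Since $\|W_t\|\le1$, telescoping gives
$$|\alpha|^p|\xi_q|\le\|\psi_L\|+\sum_t\|\psi_t-W_t\psi_{t-1}\|\le\tfrac12\sqrt{L+1}\,\|A\xi\| .$$
So $|\alpha|\ge\delta$ implies $\rho\le R$.

If $|\alpha|\le\delta/2$, take $\xi_q=1$ and $\psi_t=W_t\cdots W_1e_0$. Then
$$\Phi(\xi)\le4\alpha^{2p}+(L+1)/S\le5(\delta/2)^{2p}.$$
Hence $\rho\ge4^p\delta^{-2p}/5\ge\Gamma R$. □

**Lemma 5.2** *(reachability).* *Take an undirected graph on $\{0,1\}^n$ of degree at most $\Delta$, with a start vertex $v_0$ and some marked vertices. There is a $(\Delta+3)$-bounded system such that, for every $S$, we have $\rho\le1$ if $v_0$ is connected to a marked vertex, and $\rho\ge S/2^{3n+1}$ otherwise.*

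*Proof.* The unknowns are $\xi_v$ for the vertices $v$, and $\eta_1,\dots,\eta_n$. Write $\eta_0=\xi_{v_0}$, and distinguish $\eta_n$. The rows are $\xi_u-\xi_v$ for each edge, $\xi_v$ for each marked vertex, and $2\eta_i-\eta_{i-1}$ for $1\le i\le n$. We have
$$\eta_n=2^{-n}\eta_0+\sum_{i=1}^n2^{-(n-i+1)}(2\eta_i-\eta_{i-1}).$$

If a path leads from $v_0$ to a marked vertex, then $\eta_0$ is a signed sum of at most $2^n$ distinct rows. So $\eta_n$ is a combination of rows whose squared coefficients sum to at most $2^{-n}+\frac13\le1$. Thus $\rho\le1$.

Otherwise, set $\xi_v=1$ on the component of $v_0$ and $\xi_v=0$ elsewhere, and set $\eta_i=2^{-i}$. All rows vanish, and the vector has squared norm at most $2^{n+1}$. Thus $\rho\ge4^{-n}S/2^{n+1}$. □

### 5.2. The threshold

**Theorem 5.3** *(threshold).* *Fix a rational $a\in(0,\frac12]$ and an integer $c\ge1$. Under polynomial-time many-one reductions, $\mathrm{VAR}(a,c)$ is*

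1. *in P if $2ca^2<1$;*
2. *BQP-complete if $2ca^2=1$;*
3. *PSPACE-complete if $2ca^2>1$, already for a constant $\varepsilon$ depending on $a$ and $c$.*

*For $a=\frac12$, these cases are $c=1$, $c=2$ and $c\ge3$.*

*Proof.* Membership follows from Theorem 3.1, applied with accuracy $\varepsilon/3$.

For hardness, suppose that we have a $d$-bounded system and a number $R\ge1$, with $\rho\le R$ on yes-instances and $\rho\ge\Gamma R$ on no-instances. Let $C\ge1$ be an integer that bounds both implied constants of Proposition 4.4(2). Choose $\Gamma=2C^2$, and put
$$J_0=\frac{\theta^s}{CSR}\le1 .$$
Then $1/\sigma^2-1$ is at least $J_0$ on yes-instances and at most $J_0/2$ on no-instances. Since
$$\frac1{1+J_0/2}-\frac1{1+J_0}\ge\frac{J_0}6,$$
we may take $\tau=1/(1+J_0)$ and any $\varepsilon\le J_0/6$. It remains to supply the systems.

Let $\theta=1$, so that $S=s+1$. By Theorem A.3, an instance of a BQP problem yields a circuit $U$ of Hadamard, Toffoli and NOT gates. Add a spare bit, and replace each Hadamard gate by $H\otimes H$ on its own bit and the spare one. This preserves the acceptance probability.

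Let $\Pi$ be the diagonal projection onto the accepting strings. Then $U^{\mathsf T}\Pi U$ is a product of elementary matrices, and $\alpha=e_0^{\mathsf T}U^{\mathsf T}\Pi Ue_0$ is the acceptance probability. Apply Lemma 5.1 with $\delta=\frac23$. Both $s$ and $1/J_0=CSR$ are polynomial.

Let $\theta>1$. Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Encode its configurations as $n$-bit strings, join each to its successor, and mark the accepting halting configurations. The degree is bounded by a constant, and neighbours are computable in polynomial time.

Of two adjacent configurations, either both lead to acceptance or neither does. So the initial configuration is connected to a marked one exactly when the machine accepts. Apply Lemma 5.2 with $R=1$ and with $s=O(n)$ so large that $S\ge\Gamma2^{3n+1}$. Here $J_0\ge(1-1/\theta)/C$, so $\varepsilon$ can be constant.

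In both cases Remark 4.5 provides the circuit for the pedigree. □

### 5.3. Pedigrees given by facts

We now take $a=\frac12$ and list both the pedigree and the evidence. This is the setting of the running example in [KD01].

**Theorem 5.4** *(explicit data).* *For $a=\frac12$ and listed pedigree and evidence, distinguishing $\sigma^2\le\tau$ from $\sigma^2\ge2\tau$ is BQL-complete under logarithmic-space reductions. It is hard already on 2-pedigrees.*

*Proof.* With $N$ individuals, Lemma 2.3 gives $\|I-P\|\le2\sqrt N$ and $\|(I-P)^{-1}\|\le N$. So the eigenvalues of $K$ lie in $[N^{-2},4N]$, and $\sigma^2\ge1/(4N)$. Theorem A.2 estimates $\sigma^2$ within $1/(40N)$ in quantum logarithmic space, which suffices.

For hardness, Theorem A.3 gives a circuit of polynomial size on logarithmically many bits. Apply Lemma 5.1 as in the preceding proof, and use the query of Proposition 4.4(1). A sufficiently large constant $\Gamma$ gives a gap of a factor of two. The pedigree has polynomial size, and Remark 4.5 lists it in logarithmic space. □

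The next theorem needs no assumption about complexity classes. A *probe* asks whether a given individual belongs to $E$.

**Theorem 5.5** *(probes).* *Let $a=\frac12$, $\gamma>0$ and $F>1$. For infinitely many $N$ there is a 2-pedigree with $N$ individuals, $(\log N)^{O(1)}$ generations and an individual $Q$, with the following property.*

*Suppose that a randomized algorithm knows the pedigree and, for every $E$ not containing $Q$, estimates $\sigma^2$ within a factor $F$ with probability at least $\frac23$. Then it makes at least $N^{1-\gamma}$ probes for some $E$ whose support network has $\Theta(N)$ nodes. A quantum algorithm needs only $(\log N)^{O(1)}$ probes.*

*Proof.* Fix an integer $k\ge2$ with $k>1/\gamma$, and let $n$ be even. The quantity $\mathrm{forr}_k(z)$ of Theorem A.4 is the number $\alpha$ for a product of $T=O(kn)$ elementary matrices. Exactly $k$ of them depend on $z$, namely the diagonal sign matrices.

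Form the system of Lemma 5.1 with $\delta=2^{-5k}$. Each row that depends on $z$ is one of
$$2\psi_t(v)-2\psi_{t-1}(v),\qquad 2\psi_t(v)+2\psi_{t-1}(v),$$
and a single sign of $z$ decides which. Include both rows. The resulting matrix is 8-bounded and independent of $z$.

Build the pedigree of Theorem 4.3 for this matrix, and let $Q=o_1$. It has $\mathrm{poly}(n)$ generations, and $2^n\le N\le2^n\mathrm{poly}(n)$. Given $z$, leave the tests of the rows that disagree with $z$ unmeasured. The herds make up a constant fraction of the pedigree. They always lie in the support network, because the tests of the lists $(i^+,i^-)$ are measured.

By Proposition 4.4(1), a sufficiently large constant $\Gamma$ separates the values of $\sigma^2$ for $\mathrm{forr}_k(z)\ge\delta$ and for $|\mathrm{forr}_k(z)|\le\delta/2$ by a factor greater than $F^2$. The algorithm therefore distinguishes these cases. Each probe is answered by reading at most one sign of $z$. By Theorem A.4, the algorithm makes at least $2^{n(1-1/k)}/\mathrm{poly}(n)$ probes, which exceeds $N^{1-\gamma}$ for large $n$.

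Finally, $\sigma^2\ge1/K_{QQ}\ge\frac23$ in every 2-pedigree. So Theorem 3.1(2), with a constant $\varepsilon$, gives the quantum bound. □

**Remark 5.6** *(expected heights).* The two lower bounds of this subsection also apply to posterior means. In both constructions $Q$ is childless. Give it a child with a new founder, let this child measure 176, and let all other measurements be 175. The expected height of $Q$ is then
$$175+\frac{2\sigma^2}{\sigma^2+5},$$
where $\sigma^2$ refers to the query before this addition. Since $\frac23\le\sigma^2\le g$, knowing the mean to a suitable accuracy $1/\mathrm{poly}(g)$ determines $\sigma^2$ within any fixed factor greater than one.

## 6. Related Work

### 6.1. Relational and hybrid models

Jaeger [Jae00] and Cozman and Mauá [CM18] prove lower bounds for inference in discrete relational models. Lerner and Parr [LP01] prove hardness for conditional Gaussian networks, using their discrete variables. In the height program all random quantities are jointly Gaussian, and inference on the ground network takes polynomial time.

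Lifted methods for Gaussian models [CAH10, AKS11] exploit repeated structure to work below the size of the ground network. Theorem 5.3 limits what any such method can achieve, even with a single law of inheritance.

### 6.2. Linear systems

The closest results concern general matrices. Harrow, Hassidim and Lloyd [HHL09] show that inverting succinctly given, sparse, well-conditioned matrices is BQP-complete. Janzing and Wocjan [JW07] show the same for entries of matrix powers. Ta-Shma [TaS13] and Fefferman and Lin [FL18] relate inversion to quantum space, including the logarithmic and polynomial cases. Our upper bounds apply this work. In contrast to Theorem 5.4, Laplacian systems can be solved approximately in randomized logarithmic space [DLT17].

Several ingredients of the lower bounds are also borrowed:

- Lemma 5.1 encodes the history of a computation in the manner of Feynman [Fey85] and [HHL09]. Its two estimates resemble the witness bounds for span programs [Rei09].
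- Representing signs by doubling the variables is a standard device. Babbush et al. [BBK+23] use it to prove BQP-completeness for networks of classical oscillators.
- Kyng and Zhang [KZ17] reduce general linear systems to systems with very restricted equations.
- Montanaro and Shao [MS24] use the Forrelation problem of Aaronson and Ambainis [AA18] to prove query lower bounds for functions of sparse matrices. Andoni, Krauthgamer and Pogrow [AKP19] prove probe lower bounds for positive semidefinite systems.

To our knowledge, the simulation by pedigrees in Section 4, the threshold $2ca^2=1$ and the resulting bounds for the height program are new.

### 6.3. Pedigrees and shared parameters

The sparse precision matrix of a pedigree model goes back to Henderson [Hen76]. Kirkpatrick [Kir16] gives algorithms for the associated kinship coefficients. In those models the noise variance decreases with the inbreeding of the parents. Our theorems concern the constant noise variance of [KD01]. Boege et al. [BKMS24] show that shared Gaussian parameters can force exact cancellations of the kind seen in Example 2.2.

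## 7. Conclusion

We have determined the complexity of estimating posterior variances in the height program, for circuit-described pedigrees and evidence with polynomially many generations and a fixed bound on the number of children. When $2ca^2<1$, a small neighbourhood of the query can replace the support network. When $2ca^2=1$, a randomized polynomial-time procedure exists exactly if quantum polynomial time can be simulated in randomized polynomial time. When $2ca^2>1$, the problem is PSPACE-complete.

For the original program with two children per individual, no randomized procedure can reduce the worst-case number of inspected individuals by a fixed power of $N$, even on shallow pedigrees.

Our herds rely on repeated matings between close relatives. We do not know whether the lower bounds survive when mates must be unrelated, or when the noise variance is corrected for inbreeding.

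# Appendix

## A. Results Used in the Proofs

**Theorem A.1** [JW07]. *Let $B$ be a real symmetric $2^n\times2^n$ matrix with $\|B\|\le1$ and a bounded number of nonzero entries per row. Suppose that a subroutine lists these entries for any given row. A bounded-error quantum algorithm estimates a given diagonal entry of $B^t$ within $\pm\varepsilon$, using $\mathrm{poly}(n,t,1/\varepsilon)$ gates and subroutine calls.*

In Section 3, $B$ is extended by zeros to the strings that do not name unmeasured individuals.

**Theorem A.2** [BCP83, TaS13]. *The determinant of an integer matrix of bit size $m$ is computable in deterministic space $O(\log^2m)$. If an explicitly given $N\times N$ matrix has all singular values between $1/\mathrm{poly}(N)$ and $\mathrm{poly}(N)$, then the entries of its inverse can be estimated to any inverse-polynomial accuracy in bounded-error quantum logarithmic space.*

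**Theorem A.3** [Shi03, Aha03; for BQL also FR21, MW12]. *For each problem in BQP, a polynomial-time algorithm maps instances to circuits of Hadamard, Toffoli and NOT gates. Started on the all-zero string, the circuit has output bit 1 with probability at least $\frac23$ on yes-instances and at most $\frac13$ on no-instances. For each problem in BQL, the same holds with a logarithmic-space algorithm and circuits on logarithmically many bits.*

**Theorem A.4** [BS21]. *Fix $k\ge2$ and let $\delta=2^{-5k}$. For $z=(z_1,\dots,z_k)$ with $z_i\in\{-1,1\}^{2^n}$, put*
$$\mathrm{forr}_k(z)=e_0^{\mathsf T}H^{\otimes n}\,\mathrm{diag}(z_1)\,H^{\otimes n}\cdots H^{\otimes n}\,\mathrm{diag}(z_k)\,H^{\otimes n}e_0 .$$
*Every randomized algorithm that distinguishes $\mathrm{forr}_k(z)\ge\delta$ from $|\mathrm{forr}_k(z)|\le\delta/2$ with error probability at most $\frac13$ reads at least $2^{n(1-1/k)}/\mathrm{poly}(n)$ signs of $z$ in the worst case.*
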